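# Undecidability of stochastic comparisons of symmetric sampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric sampling design distributes $N$ observations among $n$ ordered, equally likely strata according to an exchangeable random vector. Goldstein, Rinott, and Scarsini (2012) proved that stochastic majorization of two such vectors makes the resulting estimators of the integral of any monotone function convexly ordered. We ask whether this condition can be replaced by one that is also necessary. With two strata there is a simple answer. With $n\ge3$ strata and any fixed, sufficiently large $N$, we show that no algorithm decides whether a design with rational probabilities is at least as good as plain Monte Carlo, in the convex order, for all nondecreasing functions. The designs with this property do not form a semialgebraic set, and no bound on the number of steps of the test functions suffices to recognize them. For $n\ge4$ the same conclusions hold for the mean absolute error.

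*AMS 2020 Subject Classification:* Primary 60E15. Secondary 62D05, 65C05, 03D35.

*Keywords:* convex order, stochastic majorization, stratified sampling, convolution polynomials, Hilbert's tenth problem.

## 1 Introduction

Suppose that the integral of a monotone function $f$ is estimated by averaging $N$ of its values. The domain is cut into $n$ equally likely intervals, and an exchangeable random vector specifies how many points are drawn from each. Goldstein, Rinott, and Scarsini (2012, Theorem 2.3) showed that if one allocation vector is smaller than another in stochastic majorization, then its estimator has no larger risk, for every convex loss and every monotone $f$.

Their hypothesis amounts to finitely many linear inequalities between the probabilities of the two designs. It is necessary when each design is a random permutation of a fixed vector, but it is not necessary in general. The best possible version of their theorem would replace it by a necessary and sufficient condition. Once $n$ and $N$ are fixed, this means describing a single convex cone in a finite-dimensional space.

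The closest later work concerns convolution polynomials. Komisarski and Rajba (2017) proved the majorization inequality for stochastically ordered laws, whose supports may overlap. Komisarski and Rajba (2018, Theorem 3.2) gave a more general sufficient condition: the difference of the two generating polynomials should have the form $\sum R_{ij}\,(x_i-x_j)^2$, where the $R_{ij}$ have nonnegative coefficients. Their Example 3.10 shows that nonnegativity of the difference is not enough. Both this sufficient condition and stochastic majorization can be checked by linear programming.

We show that, with three or more strata and a sufficiently large sample, every sufficient condition that an algorithm can check misses some valid comparisons. For each recursively enumerable set of integers we construct a one-parameter family of designs, with $n$ and $N$ fixed, for which the comparison fails exactly when the parameter belongs to the set. With four or more strata the failure is already visible in the mean absolute error. In contrast, the problem is elementary for two strata, and for squared error with any number of strata. The sample sizes required by our construction are very large, and we do not estimate them.

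The overall strategy is that of Hatami and Norine (2011), who proved that linear inequalities between graph homomorphism densities are undecidable. They obtain integers from the equality cases of an extremal problem and then apply Matiyasevich's theorem. Li (2025) adapted their method to additive combinatorics. Here we need a different extremal problem, because an estimator sees only a sum of independent observations. We construct one whose solution is spread over infinitely many scales with exactly geometric weights. Laws on many scales also appear in the work of Bellec and Fritz (2024) and Zaytsev and Bellec (2026) on the largest probability of a linear inequality between i.i.d. variables.

Section 2 states the results. Section 3 proves them, together with an undecidability result for piecewise linear functions of i.i.d. sums. Section 4 gives two small examples.

## 2 Symmetric designs

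### 2.1 Definitions

Let $A_1\le\dots\le A_n$ partition $[0,1]$ into intervals of length $1/n$, and let $I(f)=\int_0^1f(u)\,du$. Write $\mathscr K$ for the set of vectors of $n$ nonnegative integers with sum $N$. An exchangeable random vector $\boldsymbol K$ with values in $\mathscr K$ determines a *symmetric design* and the unbiased estimator
$$W_{\boldsymbol K}=\frac1N\sum_{i=1}^n\sum_{j=1}^{K_i}f(V_{ij}),$$
where $V_{ij}$ is uniform on $A_i$, and these variables are independent of each other and of $\boldsymbol K$. Plain Monte Carlo corresponds to a multinomial $\boldsymbol K$ with equal cell probabilities.

As usual, $Y\le_{\rm cx}X$ means that $\mathbb E\phi(Y)\le\mathbb E\phi(X)$ for all convex $\phi$. For bounded variables with equal means it suffices to check $\phi(s)=(s-t)_+$ for $t\in\mathbb R$ (Shaked and Shanthikumar, 2007, Section 3.A). *Stochastic majorization*, written $\boldsymbol L\prec_{\rm S}\boldsymbol K$, is defined in the same way with Schur convex functions.

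**Definition 2.1.** We write $\boldsymbol L\preceq\boldsymbol K$ if $W_{\boldsymbol L}\le_{\rm cx}W_{\boldsymbol K}$ for every nondecreasing $f:[0,1]\to\mathbb R$.

The theorem of Goldstein et al. (2012) says that $\boldsymbol L\prec_{\rm S}\boldsymbol K$ implies $\boldsymbol L\preceq\boldsymbol K$. They also allow i.i.d. additive observation errors. Requiring the comparison for all such errors does not change $\preceq$, because the convex order is preserved under convolution.

A set of nonnegative integers is *recursively enumerable* if an algorithm can list its elements. A subset of Euclidean space is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities.

### 2.2 Main result

**Theorem 2.2.** *Let $n\ge3$ and let $\mathcal E$ be recursively enumerable. There is $N_0$ with the following property. If $N\ge N_0$ and $\boldsymbol K$ is exchangeable and gives positive rational probability to every point of $\mathscr K$, then there are exchangeable vectors $\boldsymbol L_e$ in $\mathscr K$, $e=0,1,\dots$, whose probabilities are rational functions of $e$ with rational coefficients, such that*
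$$\boldsymbol L_e\preceq\boldsymbol K\quad\Longleftrightarrow\quad e\notin\mathcal E .$$
*If $n\ge4$ and $e\in\mathcal E$, then some nondecreasing $f$ satisfies*
$$\mathbb E|W_{\boldsymbol L_e}-I(f)|>\mathbb E|W_{\boldsymbol K}-I(f)|.$$

For instance, there is such a family with three strata that is at least as good as plain Monte Carlo exactly when $e$ is not prime.

**Corollary 2.3.** *Fix $n\ge3$ and a sufficiently large $N$, and let $\boldsymbol K$ be the plain Monte Carlo design.*

*(a) No algorithm decides, given the rational probabilities of an exchangeable $\boldsymbol L$, whether $\boldsymbol L\preceq\boldsymbol K$.*

*(b) The set of laws of the exchangeable vectors $\boldsymbol L\preceq\boldsymbol K$ is not semialgebraic.*

*(c) For every $m$ there is an exchangeable $\boldsymbol L\not\preceq\boldsymbol K$ such that $W_{\boldsymbol L}\le_{\rm cx}W_{\boldsymbol K}$ for all nondecreasing $f$ with at most $m$ values.*

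*For $n\ge4$, all three statements remain true when the convex order is replaced throughout by the comparison of mean absolute errors.*

We do not know whether the last assertion holds for $n=3$.

### 2.3 Cases with an exact criterion

The following elementary facts show that the three strata, the nonquadratic loss, and the mixing of different allocations are all needed. The sufficiency in (a) also follows from Komisarski and Rajba (2018), and (b) is a form of the variance computation of Goldstein et al. (2012).

**Proposition 2.4.** *Let $n\ge2$, and let $\boldsymbol L,\boldsymbol K$ be exchangeable vectors in $\mathscr K$.*

*(a) If $n=2$, then $\boldsymbol L\preceq\boldsymbol K$ if and only if $L_1\le_{\rm cx}K_1$.*

*(b) $\operatorname{Var}W_{\boldsymbol L}\le\operatorname{Var}W_{\boldsymbol K}$ for all nondecreasing $f$ if and only if $\mathbb EL_1^2\le\mathbb EK_1^2$.*

*(c) If $\boldsymbol L$ and $\boldsymbol K$ are random permutations of fixed vectors, then $\boldsymbol L\preceq\boldsymbol K$ if and only if $\boldsymbol L\prec_{\rm S}\boldsymbol K$.*

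## 3 Proofs and additional results

Lemmas 3.1–3.3 encode a Diophantine equation by an inequality for probabilities of sums of independent variables. Proposition 3.4 turns it into an inequality for piecewise linear functions of i.i.d. sums. Lemma 3.5 and Proposition 3.6 realize that inequality with three strata. Throughout, $C_e$ denotes a polynomial $C(1+e)^C$, where the positive integer $C$ does not depend on $e$ and may change from line to line.

We begin with the extremal problem. Put $\tau=402$ and, for small $\lambda>0$,
$$a_0=\lambda^\tau,\qquad a_1=\lambda/2,\qquad a_k=\lambda^k\quad(k\ge2),$$
$$R=\frac{2\lambda^{\tau+4}(1-\lambda^{4\tau})-4\lambda^{5\tau-2}(1-\lambda^{2\tau})}{\lambda^{45}(1-\lambda^{5\tau})-5\lambda^{5\tau-9}(1-\lambda^\tau)}=(2+o(1))\lambda^{\tau-41}.$$
Let $\nu_0,\dots,\nu_{\tau-1}$ be measures on $[0,1]$ with total masses $a_0,\dots,a_{\tau-1}$. Indices of these measures are read modulo $\tau$, and $F_k(z)=\nu_k([0,z])$. Define
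$$J=\sum_{j=0}^{\tau-1}\Big[(\nu_j^{\otimes2}\otimes\nu_{j+1}^{\otimes4})\{u_1+u_2\le v_1+\dots+v_4\}+R\,(\nu_j\otimes\nu_{j+9}^{\otimes5})\{v_1+\dots+v_5\le u\}\Big].\tag{3.1}$$
For a sequence $q=(q_k)_{k\ge0}$, set
$$\psi_i(q)=(q_{i+1}^4-q_{i+1+\tau}^4)\,q_{i+\tau}^2+R\,(q_i-q_{i+\tau})\,q_{i+9}^5,\qquad J^*=\sum_{i\ge0}\psi_i(a).$$
The series is geometric from $i=2$ on, so $J^*$ is a rational function of $\lambda$ with rational coefficients.

**Lemma 3.1.** *The following hold for all sufficiently small $\lambda$.*

*(a) $J\ge J^*$, with equality for*
$$\nu_j^*=\sum_{k\ge1,\ k\equiv j\ ({\rm mod}\ \tau)}(a_k-a_{k+\tau})\,\delta_{10^{-k}}.$$

*(b) If $J\le J^*+\lambda^{6m+296}$ for an integer $m\ge1$, then there are $z_1\ge\dots\ge z_{m+2}$ such that*
$$F_k(z_{k-2})\ge a_k-\lambda^m,\qquad F_k(z_{k+2})\le a_{k+\tau}+\lambda^m\qquad(3\le k<m).$$

*Proof.* Under the measures $\nu_j^*$, an inequality in (3.1) holds exactly when the largest of its six values is on the right. Summing over that value gives $J=J^*$.

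Now consider arbitrary measures. The positive constants $c,C$ and those in $O(\cdot)$ below are absolute. Let $x_k$ be the quantile function of $\nu_k$, defined on $(0,\nu_k([0,1]))$. For $k\ge1$ put $z_k=x_k(a_k/2)$, so that $F_k(z_k)\ge a_k/2$. For $i\ge0$ put
$$s_i=F_i(2z_{i+1}),\qquad p_{i+\tau}=F_i(z_{i+2}),\qquad q_{i+\tau}=F_i(z_{i+4}).$$
Let $q_k=a_k$ for $k<\tau$, and $d_k=q_k-a_k$. Finally, let $r_k=\min\{q_k,F_k(z_{k-2})\}$ for $k\ge3$, and $r_k=q_k$ for $k=1,2$.

For $m\ge1$ consider the condition
$$|d_k|\le a_k/10\quad(k\le m+8),\qquad s_i\le\lambda^{i+100}\quad(0\le i\le m+5),\tag{$H_m$}$$
and let $(H_0)$ be the empty condition. We claim that $(H_m)$ implies
$$\begin{aligned}J-J^*+C\lambda^{6m+296}\ge c\Big[&\sum_{i<m}\lambda^{4i+4}\big(d_{i+\tau}^2+p_{i+\tau}^2-q_{i+\tau}^2\big)\\&+\sum_{k=1}^m\lambda^{5k-2}(q_k-r_k)+\sum_{i=m}^{m+6}\lambda^{4i+4}s_i^2\Big].\end{aligned}\tag{3.2}$$
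For $m\ge1$, comparing $s_i$ with $F_i(z_i)\ge a_i/2$ shows that $(H_m)$ gives
$$z_i>2z_{i+1}\quad(1\le i\le m+5),\qquad q_{i+\tau}\le p_{i+\tau}\le\lambda^{i+100}\quad(0\le i\le m).\tag{3.3}$$

*Step 1: reduction to sequences.* Through the quantile functions, each measure in (3.1) is the Lebesgue measure of a set of quantile levels. For an event of the first kind, let $u$ be the larger of the two levels on the left and $v$ the largest of the four on the right. For $0\le i<m$ and $k=i+1$, the event for $(\nu_i,\nu_k)$ contains three disjoint regions:

| Range of $v$ | Range of $u$ | Reason |
|---|---|---|
| $(p_{k+\tau},q_k)$ | $(0,q_{i+\tau})$ | $x_k(v)\ge z_{i+3}\ge2z_{i+4}\ge2x_i(u)$ |
| $(a_k/2,q_k)$ | $(q_{i+\tau},p_{i+\tau})$ | $x_k(v)\ge z_{i+1}\ge2z_{i+2}\ge2x_i(u)$ |
| $(r_k,q_k)$ | $(p_{i+\tau},a_i/2)$ | $x_k(v)\ge z_{i-1}\ge2z_i\ge2x_i(u)$ |

The third region is empty for $k\le2$. Their total measure is at least
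$$(q_k^4-p_{k+\tau}^4)q_{i+\tau}^2+c\lambda^{4i+4}(p_{i+\tau}^2-q_{i+\tau}^2)+c\lambda^{5k-2}(q_k-r_k).\tag{3.4}$$
For $m\le i\le m+6$ and $k=i+1$, use instead the region where $u<s_i$ and all four levels on the right lie in $(a_k/2,q_k)$. There the left sum is at most $4z_k$ and the right sum is at least $4z_k$. This region has measure at least $c\lambda^{4i+4}s_i^2$.

Nothing is counted twice. For $k\le m$ we have $r_k\ge a_k/2>p_{k+\tau}$, so the regions used have $v\in(q_{k+\tau},q_k)$. An index $k>m$ is the last one used in its residue class, and its region has $v<q_k$.

For $i<m$, the event of the second kind for $(\nu_i,\nu_{i+9})$ contains the region where the single level lies in $(q_{i+\tau},q_i)$ and the other five are below $r_{i+9}$. This is because $z_{i+4}\ge5z_{i+7}$. These regions are also disjoint within each residue class, and they contribute
$$R(q_i-q_{i+\tau})r_{i+9}^5.\tag{3.5}$$

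Replacing $p_{k+\tau}$ by $q_{k+\tau}$ in the first term of (3.4) increases it by at most $2\lambda^{4k+398}(p_{k+\tau}^2-q_{k+\tau}^2)$. For $k<m$ this is absorbed by the second term of (3.4) at index $i=k$. For $k=m$ it is $O(\lambda^{6m+296})$.

Replacing $r_k$ by $q_k$ in (3.5), where now $k=i+9$, increases it by at most $CR\lambda^{5k-9}(q_k-r_k)$. For $k\le m$ this is absorbed by the third term of (3.4). For $m<k\le m+8$ it is $O(\lambda^{6m+296})$.

Write $\Psi_m=\sum_{i<m}\psi_i$. To prove (3.2), it remains to show that
$$\Psi_m(q)\ge J^*+c\sum_{i<m}\lambda^{4i+4}d_{i+\tau}^2-C\lambda^{6m+296}.\tag{3.6}$$

*Step 2: expansion around $a$.* We have $0\le J^*-\Psi_m(a)\le C\lambda^{6m+\tau}$, which settles $m=0$. Let $m\ge1$, and recall that $d_k=0$ for $k<\tau$.

For $k>\tau$, the variable $q_k$ occurs in $\psi_i$ for $i=k-\tau-1,\ k-\tau,\ k-9,\ k-1,\ k$. The five partial derivatives at $a$ are $\lambda^{5k}$ times
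$$-4\lambda^{-2},\quad 2\lambda^{4-4\tau}(1-\lambda^{4\tau})-R\lambda^{45-5\tau},\quad 5R\lambda^{-9}(1-\lambda^\tau),\quad4\lambda^{2\tau-2},\quad R\lambda^{45}.$$
The choice of $R$ makes their sum zero. All but the second are visibly $O(\lambda^{-2})$, so the second is too. Hence $\partial_k\Psi_m(a)=0$ for $\tau<k<m$, and $\partial_k\Psi_m(a)=O(\lambda^{5k-2})$ for all $k>\tau$. For $k\ge m$ we use
$$\lambda^{5k-2}|d_k|\le\lambda^{4(k-\tau)+96}d_k^2+\lambda^{6k+4\tau-100}.$$
For $k=\tau$ we have $\partial_\tau\Psi_m(a)=(\tfrac18-2+o(1))\lambda^{\tau+4}<0$. Also $d_\tau\le0$, because $\nu_0$ has mass $a_\tau$. This linear term is therefore nonnegative.

On the segment from $a$ to $q$, $(H_m)$ and (3.3) give $\partial_{i+\tau}^2\psi_i\ge c\lambda^{4i+4}$ for $i<m$. Every other second partial derivative of $\psi_i$ is $O(\lambda^{4i+100})$. By Taylor's formula,
$$\Psi_m(q)\ge\Psi_m(a)+c\sum_{i<m}\lambda^{4i+4}d_{i+\tau}^2-C\sum_{i\le m}\lambda^{4i+96}d_{i+\tau}^2-C\lambda^{6m+\tau}.$$
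The negative terms with $i<m$ are absorbed by the positive ones. The term with $i=m$ is $O(\lambda^{6m+296})$ by (3.3). This proves (3.6), and hence (3.2).

*Step 3: induction.* Suppose that $(H_m)$ holds and $J\le J^*+\lambda^{6m+296}$. Each term on the right of (3.2) is nonnegative, so each is $O(\lambda^{6m+296})$. It follows that $s_i^2\le C\lambda^{2i+256}$ for $m\le i\le m+6$, and that $d_k^2\le C\lambda^{2k+4\tau}$ for $k=m+9$. Thus $(H_{m+1})$ holds.

If $J\le J^*$, then (3.2) holds for every $m$, and letting $m\to\infty$ gives $J\ge J^*$. This proves (a). Under the hypothesis of (b), the induction gives (3.2) at $m$. Then $|d_{i+\tau}|$ and $p_{i+\tau}-q_{i+\tau}$ for $i<m$, and $q_k-r_k$ for $k\le m$, are all $O(\lambda^{m+148})$. Since $F_k(z_{k-2})\ge r_k$ and $F_k(z_{k+2})=p_{k+\tau}$, (b) follows. $\square$

We next use this rigidity to recognize powers of $\lambda$. Let $\ell=\tau/2=201$ and $x\in[0,\lambda^\tau]$. Given probability measures $\alpha_0,\alpha_\ell,\beta_0,\dots,\beta_{\tau-1}$ on $[0,1]$, take
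$$\nu_j=x\alpha_j+(a_j-x)\beta_j\quad(j=0,\ell),\qquad\nu_j=a_j\beta_j\quad\text{otherwise},$$
and define
$$\Gamma_{\lambda,x}=J-J^*+\sum_{j\in\{0,\ell\}}x(a_j-x)\,(\beta_j\otimes\alpha_{\ell-j})\{(u,v):u\le v\}.$$
Let $\mathcal P_\lambda=\{\lambda^{\ell y}:y=2,3,\dots\}$.

**Lemma 3.2.** *For sufficiently small $\lambda$, we have $\Gamma_{\lambda,x}\ge\operatorname{dist}(x,\mathcal P_\lambda)^7$ for every choice of the probability measures. If $x\in\mathcal P_\lambda$, some choice gives $\Gamma_{\lambda,x}=0$.*

*Proof.* Suppose that $x=\lambda^k\in\mathcal P_\lambda$. Take $\nu_j=\nu_j^*$ and, for $j=0,\ell$, let $x\alpha_j$ be the leftmost portion of $\nu_j^*$ of mass $x$. One of these two measures is cut between its atoms at $10^{-k}$ and $10^{-k+\tau}$, or after its largest atom if $k=\tau$. The other is cut inside its atom at $10^{-k+\ell}$. The right portion of each lies strictly to the right of the left portion of the other, so $\Gamma_{\lambda,x}=0$.

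By Lemma 3.1, $\Gamma_{\lambda,x}\ge0$. Suppose that $\delta=\operatorname{dist}(x,\mathcal P_\lambda)>0$. Then $\lambda^{k+\ell}<x<\lambda^k$ for some multiple $k\ge\tau$ of $\ell$. Let $m$ be the least integer with $2\lambda^m<\delta$, and note that $m>k$.

If $\Gamma_{\lambda,x}\le\lambda^{6m+296}$, apply Lemma 3.1(b) at $k$ and $k-\ell$. With $z=z_{k-2}\le z_{k-\ell+2}$ it gives
$$F_k(z)\ge x+\lambda^m,\qquad F_{k-\ell}(z)\le x-\lambda^m.$$
For $j\in\{0,\ell\}$ congruent to $k$ modulo $\tau$, this implies $(a_j-x)\beta_j([0,z])\ge\lambda^m$ and $x\alpha_{\ell-j}((z,1])\ge\lambda^m$. Thus $\Gamma_{\lambda,x}\ge\lambda^{2m}$, a contradiction. Since $\delta\le\lambda^\tau$, we conclude that
$$\Gamma_{\lambda,x}>\lambda^{6m+296}\ge\lambda^{302}(\delta/2)^6\ge\delta^7.\qquad\square$$

From now on $\mathcal E$ is a fixed recursively enumerable set.

**Lemma 3.3.** *There is a nonempty compact subset $\Theta$ of a unit cube, defined by finitely many weak polynomial inequalities over $\mathbb Q$, and a finite expression*
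$$\Phi=c_0(e,p)+\sum_t c_t(p)\,\mathbb P(E_t)\tag{3.7}$$
*with the following properties.*

*(a) The coefficients are polynomials over $\mathbb Q$, and $c_t\ge0$ on $\Theta$ for $t\ne0$.*

*(b) Each $E_t$ is $\{S_t\ge0\}$ or $\{S_t\le0\}$, where $S_t$ is a sum of prescribed numbers of independent draws from finitely many unknown laws. Each unknown law has a prescribed range, either $[0,1]$ or $[-1,0]$.*

*(c) $\Phi\ge0$ for all $p\in\Theta$ and all choices of the laws if and only if $e\notin\mathcal E$.*

*Proof.* By the theorem of Davis, Putnam, Robinson, and Matiyasevich (see Matiyasevich, 1993), there is an integer polynomial $Q$ such that $e\in\mathcal E$ exactly when $Q(e,y_1,\dots,y_s)=0$ has a solution in nonnegative integers. After a shift we may require $y_i\ge2$. Let $g$ be the degree of $Q$.

Fix a small rational $\lambda$ such that Lemma 3.2 holds for it and for all smaller values. Let $\Theta$ consist of the vectors $p=(\eta,x_1,x_1',\dots,x_s,x_s')$ with
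$$0\le\eta\le x_i\le\lambda^\tau,\qquad x_i/2\le x_i'\le x_i,\qquad x_i'\le(\lambda(1-\eta))^\tau.$$
Put $\hat y_i=(x_i-x_i')/(\ell\eta x_i)$ and $B_e=B(1+e)^{2g}$, where $B$ is a large integer. Using separate unknown laws in each $\Gamma$, define
$$\Phi=\sum_{i=1}^s\big(\Gamma_{\lambda,x_i}+\Gamma_{\lambda(1-\eta),x_i'}\big)+\eta^{21}(\eta x_1\cdots x_s)^{2g}\Big[Q(e,\hat y)^2+B_e\eta-\tfrac12\Big].$$
The last term is a polynomial in $(e,p)$ that vanishes at $\eta=0$.

If $Q(e,y)=0$, take $x_i=\lambda^{\ell y_i}$ and $x_i'=x_i(1-\eta)^{\ell y_i}$. All the $\Gamma$ terms can be made zero, and $\hat y\to y$ as $\eta\downarrow0$. So $p\in\Theta$ and $\Phi<0$ for small $\eta>0$.

Conversely, suppose that $\Phi<0$. Then $0<\eta<1/(2B)$, the bracket is negative, and every $\Gamma$ term is less than $\eta^{21}$. Since $x_i,x_i'\ge\eta/2$, Lemma 3.2 gives integers $y_i,y_i'\ge2$ of size $O(\log(1/\eta))$ such that
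$$x_i=\lambda^{\ell y_i}(1+O(\eta^2)),\qquad x_i'=(\lambda(1-\eta))^{\ell y_i'}(1+O(\eta^2)).$$
For large $B$, the constraint $x_i'/x_i\in[1/2,1]$ forces $y_i'=y_i$. Therefore $\hat y_i=y_i+O(\eta\log^2(1/\eta))$. Increasing $B$ if necessary, independently of $e$, we get $|Q(e,\hat y)-Q(e,y)|^2\le B_e\eta$. Hence
$$Q(e,y)^2\le2Q(e,\hat y)^2+2B_e\eta<1,$$
so $Q(e,y)=0$. This proves (c).

To obtain (a), expand the product measures and multiply by a polynomial in $\eta$, positive on $\Theta$, that clears the denominators of $R$ and $J^*$. For (b), note that $\tau$ is even while $1$, $9$, and $\ell$ are odd. Each event thus compares a sum of draws from laws of even index with a sum of draws from laws of odd index. Reflecting the laws of odd index about zero gives the required form. $\square$

The next result concerns a single unrestricted law. Write $\Lambda(s)=(1-|s|)_+$.

**Proposition 3.4.** *There are positive integers $d,D$ and polynomials $c_{jr}\in\mathbb Q[e]$ such that, for i.i.d. $X_i$ with law $\mu$, the functional*
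$$T_e(\mu)=\sum_{r=0}^d\sum_{|j|\le D}c_{jr}(e)\,\mathbb E\Lambda(X_1+\dots+X_r-j)$$
*has the following properties. If $e\notin\mathcal E$, then $T_e(\mu)\ge0$ for every law $\mu$ on $\mathbb R$. If $e\in\mathcal E$, then $T_e(\mu)<0$ for some law on $[0,D]$.*

*Proof.* We transform (3.7) three times. Each new expression is nonnegative for all admissible choices exactly when $e\notin\mathcal E$.

*Step 1: continuous test functions.* Introduce two more unknown laws, those of independent variables $h\in[0,1]$ and $h'\in[-1,0]$. Put
$$\zeta_t=\begin{cases}(S_t+h)_+-(S_t)_+&\text{if }E_t=\{S_t\ge0\},\\(-S_t-h')_+-(-S_t)_++|h+h'|&\text{if }E_t=\{S_t\le0\},\end{cases}$$
and $\Phi_1=c_0\,\mathbb Eh+\sum_tc_t\,\mathbb E\zeta_t$. Since $\zeta_t\ge h\mathbf 1_{E_t}$, we have $\Phi_1\ge\Phi\,\mathbb Eh$. For constant $h=-h'\downarrow0$, bounded convergence gives $\Phi_1/h\to\Phi$.

*Step 2: parameters as masses.* Write the inequalities defining $\Theta$ as $\pi_i(p)\ge0$, scaled so that $\pi_i\le1$ on $\Theta$. Introduce a slack variable $\sigma_i$ for each, and one more variable $\epsilon$.

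Replace each unknown law by a finite measure on its prescribed range. Represent each coordinate of $p$, each $\sigma_i$, and $\epsilon$ as the mass of a measure on $\{0\}$. Call all these measures $\rho_1,\dots,\rho_M$ and their ranges $I_1,\dots,I_M$, and allow each mass to lie in $[0,M]$. Then $\Phi_1$ extends to a linear combination, with coefficients in $\mathbb Q[e]$, of integrals of $s_+$ and $(-s)_+$ against convolutions $\rho^{*k}=\rho_1^{*k_1}*\dots*\rho_M^{*k_M}$.

Let $w$ be the vector of all masses other than $\epsilon$. Let $\pi(w)$ be the sum of the terms $(\pi_i(p)-\sigma_i)^2$ and of the terms $(w_j-1)^2$ for the measures that replace laws. Its zero set $\mathcal Z$ in $[0,M]^{M-1}$ lies in the unit cube and describes exactly the choices allowed in Step 1.

The Łojasiewicz inequality states that if two continuous semialgebraic functions $g_1,g_2$ on a compact semialgebraic set satisfy $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $|g_2|^\kappa\le C|g_1|$ for some positive integers $\kappa,C$ (Bochnak, Coste, and Roy, 1998, Corollary 2.6.7). Hence $\operatorname{dist}(w,\mathcal Z)^\kappa\le C\pi(w)$ for some $\kappa\ge2$, and so
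$$\epsilon^{\kappa-1}\operatorname{dist}(w,\mathcal Z)\le\epsilon^\kappa+C\pi(w).$$
If $e\notin\mathcal E$, rescaling the masses to a nearest point of $\mathcal Z$ shows that $\Phi_1\ge-C_e\operatorname{dist}(w,\mathcal Z)$. Here a zero measure is treated as zero times any law on its range. Thus
$$\Phi_2=\epsilon^{\kappa-1}\Phi_1+C_e\big(\epsilon^\kappa+C\pi(w)\big)\ge0.$$
If $e\in\mathcal E$, a choice with $w\in\mathcal Z$ and $\Phi_1<0$ gives $\Phi_2<0$ for small $\epsilon>0$, with all masses at most one.

For some $d\ge1$ we can write $\Phi_2=\sum_{|k|\le d}\int\chi_k\,d\rho^{*k}$, where each $\chi_k$ is a combination of $1$, $s_+$, and $(-s)_+$ over $\mathbb Q[e]$.

*Step 3: one law.* Set
$$I_0=\{0\},\qquad b_j=(2d+3)(d+1)^j,\qquad G=\bigcup_{j=0}^M(b_j+I_j).$$
A law on $G$ has the form $\mu=M^{-1}\sum_{j=0}^M\delta_{b_j}*\rho_j$, with masses in $[0,M]$. Any $\rho_1,\dots,\rho_M$ with masses at most one arise in this way, with $\rho_0$ supplying the remaining mass.

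Expand $\mu^{*r}$, for $r\le d$, over multi-indices $k=(k_0,\dots,k_M)$ with $|k|=r$. The term of index $k$ is supported in $k\cdot b+[-d,d]$, and these intervals are disjoint. On such an interval define
$$\varphi_r(s)=M^r\binom rk^{-1}\chi_k(s-k\cdot b),$$
with $\chi_k=0$ if $k_0>0$. Set $\varphi_r=0$ at all other integers and interpolate linearly. For laws on $G$ we then have $\Phi_2=\sum_r\mathbb E\varphi_r(X_1+\dots+X_r)$.

Let $\omega(s)=\min\{1,\operatorname{dist}(s,G)\}$. The $\varphi_r$ are bounded and Lipschitz, with constants at most $C_e$. For an arbitrary law, moving each $X_i$ to a nearest point of $G$ therefore changes the last sum by at most $C_e\mathbb E\omega(X_1)$. Consequently
$$T_e(\mu)=\sum_{r=0}^d\mathbb E\varphi_r(X_1+\dots+X_r)+C_e\,\mathbb E\omega(X_1)$$
has the required sign properties. Each of $\varphi_r$ and $1-\omega$ is a finite combination of integer translates of $\Lambda$, and constants belong to the term $r=0$. So $T_e$ has the required form for large $D$. $\square$

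We now pass to three strata. Call compactly supported laws $\alpha,\beta,\mu$ *separated* if, of any two of their supports, one lies weakly to the left of the other. Any order of the three is allowed. For a polynomial $P(y,z,x)$, let $P(\alpha,\beta,\mu)$ be the signed measure obtained by reading products as convolutions. Given $t\in\mathbb R$, put
$$\langle P\rangle=\int(s-t)_+\,dP(\alpha,\beta,\mu)(s).$$
A multiple of the square of a difference of two variables gives a measure that annihilates affine functions. We also use the inequality
$$\phi(s)+\phi(s+u+v)\ge\phi(s+u)+\phi(s+v)\qquad(\phi\text{ convex},\ uv\ge0).\tag{3.8}$$

Fix integers $i_0,j_0\ge D+d+3$, and let $N'=i_0+j_0$. Define
$$m_{jr}=y^{i_0+j-r-1}z^{j_0-j-1}x^r,\qquad H_{jr}=(y-z)^2m_{jr},$$
$$\Pi=\sum_{0<|j|\le D}H_{j0}+\big[(y-z)^2+(y-x)^2+(z-x)^2\big]\sum_{r=0}^{d-1}(m_{-D-1,r}+m_{D,r}).$$
The polynomials $H_{jr}$ and $\Pi$ are homogeneous of degree $N'$. If $\alpha=\delta_a$, $\beta=\delta_{a+h}$, and $t=i_0a+j_0(a+h)$, then
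$$\langle H_{jr}\rangle=|h|\,\mathbb E\Lambda\Big(\sum_{i=1}^r\frac{X_i-a}h-j\Big),\tag{3.9}$$
with the value zero when $h=0$. The polynomial $\Pi$ will pay for any departure from this situation.

To see this, we condition on two samples and draw from them without replacement, a device also used by Bellec and Fritz (2024, Lemma 2.3), who credit it to Lacker. Fix numbers $Y_1,\dots,Y_{N'}$ in the support of $\alpha$ and $Z_1,\dots,Z_{N'}$ in the support of $\beta$. Define $\langle P\rangle_*$ in the same way as $\langle P\rangle$, but take the draws for $y$ and $z$ without replacement from these two lists. Averaging over independent i.i.d. lists recovers $\langle P\rangle$. For separated laws and any monomial $m$ of degree $N'-2$, (3.8) gives
$$\langle(y-z)^2m\rangle_*\ge0,\qquad\langle(y-x)^2m\rangle_*\ge0,\qquad\langle(z-x)^2m\rangle_*\ge0.\tag{3.10}$$
Put
$$\Delta=\sum_i|Y_i-Y_1|+\sum_i|Z_i-Z_1|+|t-i_0Y_1-j_0Z_1|.$$

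**Lemma 3.5.** *There is a constant $C$, depending only on $i_0$ and $j_0$, such that whenever one list lies weakly to the left of the other,*
$$\min\{\langle H_{00}\rangle_*,\Delta\}\le C\,\langle H_{1,0}+H_{-1,0}\rangle_*.$$

*Proof.* Both sides are nonnegative, positively homogeneous, and piecewise linear in the lists and $t$. Their domain can be divided into finitely many finitely generated cones on which both are linear. By checking generators, it suffices to show that
$$\langle H_{1,0}\rangle_*=\langle H_{-1,0}\rangle_*=0<\langle H_{00}\rangle_*\quad\Longrightarrow\quad\Delta=0.$$
Changing all signs leaves these quantities unchanged, so assume that $\max Y_i\le\min Z_i$.

A *selection* of level $k$ consists of $k$ entries of the $Z$ list and $N'-k$ entries of the $Y$ list. An *up-swap* replaces a selected $Y$ by an unselected $Z$, and a *down-swap* replaces a selected $Z$ by an unselected $Y$. We use the same letter for a swap and for the absolute change it makes in the sum. A *crossing* is a selection with sum $S$, together with an up-swap $u>0$ and a down-swap $v>0$, such that $-v<t-S<u$. By the equality cases of (3.8) for $(s-t)_+$, we have $\langle H_{j0}\rangle_*>0$ exactly when there is a crossing of level $j_0-j$.

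Thus there is a crossing of level $j_0$, and none of level $j_0\pm1$. Take any crossing of level $j_0$, and any up-swap $u'$ disjoint from $u$. We must have $u'>0$, since otherwise performing $u'$ would give a crossing of level $j_0+1$.

Now perform $u$. The up-swap $u'$ and the down-swap that undoes $u$ are available, so $t-S-u\notin(-u,u')$. Since $t-S-u<0$, this gives $t\le S$. The same argument with down-swaps gives $t\ge S$. Every crossing of level $j_0$ therefore has $S=t$.

Performing both $u$ and $v$ produces a second selection of level $j_0$, which forms a crossing with the two reverse swaps. Its sum is also $t$, so $u=v$. We may replace $u$ in the original crossing by any disjoint up-swap, and any two up-swaps are both disjoint from a third. Hence all up-swaps have the same size, and likewise all down-swaps.

It follows that within each list the selected entries are equal, and so are the unselected entries. The same holds for the second selection, which mixes these two groups. Both lists are therefore constant, and $\Delta=0$. $\square$

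**Proposition 3.6.** *There is a polynomial $C_e$, depending also on $i_0$ and $j_0$, such that*
$$P_e=\sum_{r=0}^d\sum_{|j|\le D}c_{jr}(e)H_{jr}+C_e\Pi$$
*satisfies $\langle P_e\rangle\ge0$ for all $e\notin\mathcal E$, all separated $\alpha,\beta,\mu$, and all $t$.*

*Proof.* It suffices to prove the inequality for $\langle\cdot\rangle_*$. By Lemma 3.5 and (3.10), either $\Delta\le C\langle\Pi\rangle_*$ or $\langle H_{00}\rangle_*\le C\langle\Pi\rangle_*$.

In the first case, replace every $Y_i$ by $Y_1$, every $Z_i$ by $Z_1$, and $t$ by $i_0Y_1+j_0Z_1$. Each $\langle H_{jr}\rangle_*$ changes by at most $4\Delta$. After the replacement, $\sum c_{jr}(e)\langle H_{jr}\rangle_*$ is nonnegative by (3.9) and Proposition 3.4. Before it, this sum was therefore at least $-C_e\langle\Pi\rangle_*$.

In the second case, let $\theta_r=\sum_{|j|\le D}\langle H_{jr}\rangle_*$. The identities $zm_{jr}=ym_{j-1,r}$ and $ym_{j,r+1}=xm_{jr}$ give
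$$\theta_{r+1}-\theta_r=\big\langle(z-y)(x-y)(m_{-D-1,r}-m_{D,r})\big\rangle_*.$$
Since $2(z-y)(x-y)=(y-z)^2+(y-x)^2-(z-x)^2$, (3.10) yields
$$0\le\langle H_{jr}\rangle_*\le\theta_r\le\langle H_{00}\rangle_*+\langle\Pi\rangle_*\le(C+1)\langle\Pi\rangle_*.$$
Again $\sum c_{jr}(e)\langle H_{jr}\rangle_*\ge-C_e\langle\Pi\rangle_*$. $\square$

*Proof of Theorem 2.2.* Replacing $c_{jr}$ by $c_{j-rB,r}$, for an integer $B$, translates the laws in Proposition 3.4 by $B$. Take $B$ large and then enlarge $D$. We may thus assume that, for every $e\in\mathcal E$, a law with $T_e(\mu)<0$ is supported in a fixed interval $[\underline x,\overline x]$ satisfying
$$\underline x\ge3,\qquad\overline x-2<\tfrac n{n-1}(\underline x-2),\qquad(d+1)\overline x\le D.\tag{3.11}$$
For large $N$, put
$$k=\lceil N/n\rceil-1,\qquad\delta=N/n-k\in(0,1],\qquad N'=N-(n-3)k,$$
and take $i_0=10D$ and $j_0=N'-i_0=3N/n+O(1)$. Here and below, the constants in $O(\cdot)$ and the required size of $N$ do not depend on $e$ or $\mu$. Define
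$$\widetilde P_e(w_1,\dots,w_n)=\sum_\sigma P_e(w_{\sigma(1)},w_{\sigma(2)},w_{\sigma(3)})\prod_{i=4}^nw_{\sigma(i)}^k,\tag{3.12}$$
where $\sigma$ runs over all permutations of $\{1,\dots,n\}$.

This polynomial is symmetric and homogeneous of degree $N$. Its coefficients $\gamma_{\boldsymbol k}(e)$ belong to $\mathbb Q[e]$ and sum to zero. Since $\boldsymbol K$ has full support, for a sufficiently large $C_e$ the formula
$$\mathbb P(\boldsymbol L_e=\boldsymbol k)=\mathbb P(\boldsymbol K=\boldsymbol k)-\gamma_{\boldsymbol k}(e)/C_e$$
defines an exchangeable law. If $\mu_i$ is the law of $f(V_{i1})$, then
$$\mathscr L(NW_{\boldsymbol K})-\mathscr L(NW_{\boldsymbol L_e})=\widetilde P_e(\mu_1,\dots,\mu_n)/C_e.\tag{3.13}$$

Suppose first that $e\notin\mathcal E$ and $f$ is nondecreasing. Any three of the $\mu_i$ are separated. In a summand of (3.12), conditioning on the draws from the other strata only shifts $t$. Proposition 3.6 shows that $(s-t)_+$ has nonnegative integral against (3.13) for every $t$. The two estimators have the same mean, so $\boldsymbol L_e\preceq\boldsymbol K$.

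Now let $e\in\mathcal E$, and take $\mu$ on $[\underline x,\overline x]$ with $T_e(\mu)<0$. We evaluate $\langle P_e\rangle$ at $t=j_0$ for the six assignments of $\delta_0,\delta_1,\mu$ to $y,z,x$.

For the assignment in this order, (3.9) gives $\langle H_{j0}\rangle=0$ when $j\ne0$. In the terms of $\Pi$ containing $m_{-D-1,r}$, all possible sums exceed $t$. In those containing $m_{D,r}$, all possible sums are below $t$, by (3.11). The test function is affine in either case, so $\langle\Pi\rangle=0$ and $\langle P_e\rangle=T_e(\mu)$.

Every monomial $y^iz^jx^r$ of $P_e$ has $8D\le i\le12D$, $|j-j_0|\le2D$, and $r\le D$. For large $N$, the other five assignments fall into three cases:

- If $z$ receives $\delta_0$, all sums are at most $13D\overline x<j_0$.
- If $z$ receives $\mu$, all sums are at least $3(j_0-2D)>j_0$.
- If $z$ receives $\delta_1$ and $y$ receives $\mu$, all sums are at least $j_0+22D$.

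Each of these assignments contributes zero.

For $n=3$, let $f$ be the quantile function of $(\delta_0+\delta_1+\mu)/3$. Its stratum laws are $\delta_0,\delta_1,\mu$. The integral of $(s-j_0)_+$ against (3.13) equals $T_e(\mu)/C_e<0$, so $\boldsymbol L_e\not\preceq\boldsymbol K$.

For $n\ge4$, let $\bar\mu$ be the mean of $\mu$, and define $\Omega$ by
$$(n-3)\delta\,\Omega=\frac Nn(1+\bar\mu)-j_0=\frac Nn(\bar\mu-2)+O(1).$$
For large $N$ we have $\Omega\ge N/(2n^2)$. Choose a nondecreasing $f$ that equals $-\Omega$ on the first $n-3$ strata and has laws $\delta_0,\delta_1,\mu$ on the last three. The definition of $\Omega$ gives
$$t:=j_0-(n-3)k\,\Omega=NI(f).$$
Classify the summands of (3.12) by the number $q$ of the variables $y,z,x$ that receive $\delta_{-\Omega}$.

If $q=0$, the preceding computation applies. These summands contribute $(n-3)!\,T_e(\mu)$ in total to the integral of $(s-t)_+$.

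If $q=1$ or $q=2$, the number of observations equal to $-\Omega$ differs from $(n-3)k$ by $(3-q)k+O(1)$ when $z$ receives $\delta_{-\Omega}$, and by $-qk+O(1)$ otherwise. This displaces the sum by at least a constant times $N^2$, while $j_0$ and the remaining observations are $O(N)$. All possible sums lie on one side of $t$, so the summand contributes zero.

If $q=3$, that difference is $N'-3k=n\delta$. Every possible sum $s$ then satisfies
$$s-t\le k(1+\overline x)-j_0-n\delta\Omega=\frac Nn\Big[\overline x-2-\frac n{n-3}(\bar\mu-2)\Big]+O(1)<0$$
by (3.11). These summands also contribute zero.

Thus $\mathbb E(W_{\boldsymbol L_e}-I(f))_+>\mathbb E(W_{\boldsymbol K}-I(f))_+$. By unbiasedness, the mean absolute errors are twice these quantities. $\square$

*Proof of Corollary 2.3.* Choose $\mathcal E$ recursively enumerable but not decidable. The law of $\boldsymbol L_e$ is computable from $e$, so an algorithm as in (a) would decide $\mathcal E$.

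If the set in (b) were semialgebraic, its inverse image under the rational map $e\mapsto\mathscr L(\boldsymbol L_e)$, $e\in[0,\infty)$, would be a finite union of intervals. Then $\mathcal E$ would be finite or cofinite, a contradiction.

For (c), consider nondecreasing functions with at most $m$ values. The quantity $\mathbb E(W_{\boldsymbol K}-t)_+-\mathbb E(W_{\boldsymbol L}-t)_+$ is a semialgebraic function of their values, their jump points, $t$, and the law of $\boldsymbol L$. By the Tarski–Seidenberg theorem, projections of semialgebraic sets are semialgebraic. Hence the laws that pass the comparison for all these functions form a semialgebraic set. It contains the set in (b), so it is strictly larger.

For $n\ge4$, the last assertion of Theorem 2.2 allows the same three arguments for the mean absolute error. $\square$

*Proof of Proposition 2.4.* (a) For convex $\phi$ and nondecreasing $f$, (3.8) shows that the expected value of $\phi$ at the estimator with allocation $(k,N-k)$ is convex in $k$. This gives sufficiency. For necessity, take $f=\mathbf 1_{A_2}$.

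(b) Let $m_i$ and $\sigma_i^2$ be the mean and variance of $f(V_{i1})$. Since $\operatorname{Cov}(K_i,K_j)=-\operatorname{Var}(K_1)/(n-1)$ for $i\ne j$,
$$\operatorname{Var}W_{\boldsymbol K}=\frac1{nN}\sum_i\sigma_i^2+\frac{n\operatorname{Var}K_1}{(n-1)N^2}\sum_i(m_i-I(f))^2.$$
The claim follows, because $\mathbb EL_1=\mathbb EK_1$.

(c) Sufficiency is the theorem of Goldstein et al. (2012). For necessity, let $f$ be the indicator of the last $j$ strata. The largest possible value of $NW_{\boldsymbol K}$ is the sum of the $j$ largest entries of $\boldsymbol K$, and similarly for $\boldsymbol L$. The convex order implies the corresponding inequality between these maxima. $\square$

## 4 Numerical examples

Two small examples illustrate the change from two strata to three.

Let $n=2$ and $N=4$. Let $\boldsymbol L$ be a random permutation of $(3,1)$, and let $\boldsymbol K$ be a random permutation of $(2,2)$ or $(4,0)$, each chosen with probability $1/2$. Then $K_1$ has the law of $L_1$ plus an independent random sign, so $\boldsymbol L\preceq\boldsymbol K$ by Proposition 2.4(a). However, the indicator that the allocation differs from $(2,2)$ is Schur convex, with mean $1$ under $\boldsymbol L$ and mean $1/2$ under $\boldsymbol K$. Stochastic majorization is therefore not necessary.

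Now let $n=3$ and $N=8$. Let $\boldsymbol L$ be a random permutation of $(6,1,1)$, and let $\boldsymbol K$ be a random permutation of $(4,2,2)$ or $(8,0,0)$, each chosen with probability $1/2$. The first vector is the midpoint of the other two, so $\boldsymbol L$ is smaller than $\boldsymbol K$ in the multivariate convex order. In particular, $W_{\boldsymbol L}\le_{\rm cx}W_{\boldsymbol K}$ whenever $f$ is constant on each stratum.

Take $f=\mathbf 1_{[1/3,1]}+2\cdot\mathbf 1_{[5/6,1]}$, so that $I(f)=1$. Given an allocation $\boldsymbol k$, the variable $8(W-1)$ has the law of $2\,\mathrm{Bin}(k_3,1/2)-k_1$. The mean of its positive part is as follows.

| Allocation | Largest entry in $A_1$ | in $A_2$ | in $A_3$ |
|---|---|---|---|
| $(6,1,1)$ | $0$ | $1/2$ | $321/64$ |
| $(4,2,2)$ | $0$ | $1/2$ | $17/8$ |
| $(8,0,0)$ | $0$ | $0$ | $8$ |

Hence
$$\mathbb E|W_{\boldsymbol L}-1|=\frac{353}{768}>\frac{340}{768}=\mathbb E|W_{\boldsymbol K}-1|.$$
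The convex order of the allocation vectors, which is the exact criterion for two strata, is not even sufficient for three.
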